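# The Price of Balancing: Sharp Bounds on the Bias of Equilibration Before Orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

MuonEq normalizes the rows (R), the columns (C), or both (RC) of the momentum before orthogonalizing it. This reshapes the spectrum, but it also moves the polar factor. We determine the trade-off between the two effects. For an invertible matrix, let $\Theta$ be the angle between the two polar factors and $\Gamma$ the standard deviation of the change in log singular values. Let $s$ be the standard deviation of the log norms that are divided out, summed over the normalized sides. We prove that $\Gamma^2+\Theta^2\le s^2$, and that in large dimension every nonnegative pair in this disc with $\Theta\le\pi$ is approached. In particular, row normalization can asymptotically reverse the exact Muon update precisely when $s\ge\pi$. For R and C, the angle is also at most the log-spectral spread that remains after normalization. In contrast, RC can return an exactly orthogonal direction that is almost opposite to Muon's. Finally, the singular values of the bias obey sharp moment bounds given by the hyperbolic secant law. The extremal matrices turn the bias into the classical conjugate function of the log row norms.

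## 1 Introduction

Muon [2] moves a weight matrix along the polar factor $\operatorname{Orth}(M)$ of its momentum $M$. It approximates this factor with a few Newton–Schulz steps, whose accuracy is limited by the spread of the singular values of $M$.

There are two ways to ease this limitation. *(i) Better polynomials*, as in Polar Express and CANS [3, 4], approach the same target faster. *(ii) Diagonal preconditioning*, as in Turbo-Muon [5] and MuonEq [1], replaces $M$ by a rescaled matrix $N$ and thereby changes the target. Chang et al. [1, Eq. (5)] organize the second approach around the inequality

$$
\|\mathrm{NS}_K(N)-\operatorname{Orth}(M)\|_F\le\|\mathrm{NS}_K(N)-\operatorname{Orth}(N)\|_F+\underbrace{\|\operatorname{Orth}(N)-\operatorname{Orth}(M)\|_F}_{\text{preconditioning bias}}. \tag{1}
$$

In their measurements, RC gives both the best spectra and the largest bias. Their theory controls the bias only when $N$ is nearly orthogonal, with constants that depend on the scaling. This leaves a basic question:

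> *Which combinations of spectral correction and preconditioning bias can equilibration produce?*

We switch the scaling on continuously and write its generator in the singular basis. The diagonal entries of the generator move the singular values, and the off-diagonal entries rotate the polar factor. The two effects therefore draw on orthogonal parts of one budget. We then show that this budget can be spent in any proportion without loss, even for large rotations.

We make three contributions. *(i)* Theorems 3.1 and 3.2 identify the attainable pairs of spectral correction and bias. The bound strengthens both the multiplicative perturbation bound for polar factors in [8, Corollary 3.2] and the Euclidean case of the multiplicative Lidskii inequality [10]. *(ii)* Theorem 3.3 shows that when equilibration succeeds perfectly, the supremum of the bias angle is $0$, $\pi/2$ or $\pi$, according to whether the short side, the long side or both sides are normalized. *(iii)* Theorem 3.4 and Corollary 3.5 bound the bias direction by direction, with optimal moment constants and an optimal tail exponent.

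## 2 Method

**Notation and setup.** Let $M\in\mathbb R^{m\times n}$ have rank $k\ge1$ and compact SVD $U\Sigma V^\top$, and put $\operatorname{Orth}(M)=UV^\top$. The vector $\sigma(M)$ lists the positive singular values in decreasing order, and $\kappa(M)=\sigma_1/\sigma_k$. We write $\circ$ for the entrywise product. For $x\in\mathbb R^k$, let $\operatorname{sd}(x)=\min_c k^{-1/2}\|x-c\mathbf 1\|_2$.

**Equilibration.** Throughout, $N=PMQ$ with $P,Q$ symmetric positive definite. In mode R, $P$ is the diagonal matrix of reciprocal row norms of $M$, and $Q=I$. Mode C treats the columns in the same way, and RC uses both matrices. Our upper bounds hold for all $P,Q$, so they cover every value of the stabilizer $\varepsilon$ in [1]. Our attainability statements use the three modes as just defined.

**Bias and spectral correction.** Put

$$
E=\operatorname{Orth}(N)-\operatorname{Orth}(M),\qquad \Theta=\arccos\frac{\langle\operatorname{Orth}(M),\operatorname{Orth}(N)\rangle_F}{k}.
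$$

The bias in (1) is $\|E\|_F=2\sqrt k\sin(\Theta/2)$. We define the *spread* of a matrix and the *spectral correction* by

$$
\delta(M)=\operatorname{sd}(\log\sigma(M)),\qquad \Gamma=\operatorname{sd}\bigl(\log\sigma(N)-\log\sigma(M)\bigr).
$$

Equilibration lowers the spread by at most $\Gamma$.

**Imbalance.** If $P$ has eigenvalues $p_i$, let

$$
s_P=\min_{c\in\mathbb R}\ \max_{|J|=k}\Bigl(\frac1k\sum_{i\in J}(\log p_i-c)^2\Bigr)^{1/2}.
$$

Define $s_Q$ likewise, and set $s=s_P+s_Q$. When the rows of an invertible matrix are normalized, $s_P$ is the standard deviation of its log row norms. Multiplying $P$ or $Q$ by a positive scalar changes none of $\Theta,\Gamma,s$.

## 3 Analysis

Section 3.1 determines the trade-off. Section 3.2 separates one-sided from two-sided normalization, and Section 3.3 resolves the bias into individual directions.

### 3.1 Spectral correction and bias share one budget

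**Theorem 3.1.** For every nonzero $M$ and all positive definite $P,Q$,

$$
\Gamma^2+\Theta^2\le(s_P+s_Q)^2 .
$$

See Appendix C for the proof.

**Theorem 3.2.** Let $s_1,s_2,\gamma\ge0$ and $\theta\in[0,\pi]$ satisfy $\gamma^2+\theta^2\le(s_1+s_2)^2$. There is a sequence of real invertible matrices along which, in mode RC,

$$
(s_P,s_Q,\Gamma,\Theta)\to(s_1,s_2,\gamma,\theta).
$$

The same holds in mode R if $s_2=0$, and in mode C if $s_1=0$.

See Appendix E for the proof.

**Remark 3.1.** At a fixed imbalance, more spectral correction leaves *less* room for bias. RC can increase both, as observed in [1], because it has a larger budget. The optimal dimension-free lower bound on the cosine between the two exact updates is $\cos(\min\{s,\pi\})$. Thus the R update can be almost the negative of the Muon update, although both have positive inner product with $M$ [1].

**Remark 3.2.** The imbalance is a function of the norms that MuonEq already computes, so Theorem 3.1 certifies the bias without any matrix product. Replacing $P,Q$ by $P^\alpha,Q^\alpha$, where $\alpha=\min\{1,\theta_0/s\}$, enforces any prescribed bound $\Theta\le\theta_0$.

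### 3.2 The bias that survives successful equilibration

The next result does not restrict the imbalance.

**Theorem 3.3.** The following statements hold.

*(i) Short side.* If $M$ has full row rank and $Q=I$, or full column rank and $P=I$, then
$$\Theta\le\delta(N).$$
For each $\theta\in[0,\pi]$, in either mode R or C, there are invertible matrices with $(\delta(N),\Theta)\to(\theta,\theta)$.

*(ii) Long side.* If $M$ has full column rank, $Q=I$ and $\delta(N)=0$, then $\Theta<\pi/2$. In mode R, the supremum over all sizes is $\pi/2$.

*(iii) Both sides.* For each $\theta\in[0,\pi]$, there are invertible matrices for which RC returns a scalar multiple of an orthogonal matrix and $\Theta\to\theta$.

See Appendix E for the proof.

**Remark 3.3.** For R on square or wide matrices of full rank, both terms of (1) are therefore controlled by the spectrum of $N$ alone. A flat spectrum forces a small bias, however extreme the rescaling was. For RC, even a perfectly flat spectrum places no restriction on the bias.

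### 3.3 A hyperbolic secant law for individual directions

Let $\xi$ have density $\frac12\operatorname{sech}(\pi x/2)$. Then $\mathbb E\xi^2=1$, and $\mathbb E\cosh(\lambda\xi)=\sec\lambda$ for $|\lambda|<\pi/2$.

Call an even function $\varphi\in C^2(\mathbb R)$ *admissible* if $\varphi(0)=0$ and $\varphi''$ is nonnegative, convex and $O(e^{c|x|})$ for some $c<\pi/2$. Examples are $x^2$, $|x|^r$ with $r\ge3$, and $\cosh(\lambda x)-1$ with $|\lambda|<\pi/2$.

**Theorem 3.4.** Let $q=\max\{m,n\}$ and $L=\frac12\log(\kappa(P)\kappa(Q))>0$. For every nonzero $M$ and every admissible $\varphi$,

$$
\sum_j\varphi\bigl(\sigma_j(E)/L\bigr)\le q\,\mathbb E\varphi(\xi).
$$

For each $\varphi$, the constant $\mathbb E\varphi(\xi)$ is optimal, already in mode R on square matrices.

**Corollary 3.5.** For every $t>0$,

$$
\#\{j:\sigma_j(E)\ge tL\}\le6q\,e^{-\pi t/2},\qquad \|E\|_2\le\frac2\pi L\log(6q).
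$$

For no $t$ can the factor $6$ in the first bound be replaced by a number below $1$. The factor $2/\pi$ in the second bound is optimal. Both lower bounds hold in mode R.

See Appendix G for the proofs.

## 4 Examples

The following calculations are exact. We report no training runs.

▶ **Two dimensions.** Let $H=2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ and $M=\operatorname{diag}(e^a,e^{-a})\,H\operatorname{diag}(e^b,e^{-b})$, with $a,b>0$. All three modes give $\operatorname{Orth}(N)=H$. The matrix $\operatorname{Orth}(M)$ is the reflection whose first row is proportional to $(\cosh(a+b),\cosh(a-b))$. Hence

$$\tan\Theta=\tanh a\,\tanh b .$$

In mode R we have $s=L=a$, and $\Theta/s\to\tanh b$ as $a\to0$. For small imbalance, a condition number of $20$ thus realizes about $90\%$ of the bound $\Theta\le s$.

As $a\to0$ and $b\to\infty$, both singular values of $E/L$ tend to $1>\mathbb E|\xi|$. So Theorem 3.4 does not extend to all even convex functions.

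▶ **Random singular vectors.** Let $M=U\Sigma V^\top$ be invertible of order $n\ge2$, with distinct fixed singular values and Haar-distributed $U$. Fix $P$, and let $N=P^tM$. Lemma B.1 and the fourth moments of a uniform unit vector give, as $t\to0$,

$$
\frac{\mathbb E\,\Gamma^2}{t^2}\to\frac{2s_P^2}{n+2},\qquad 
\frac{\mathbb E\,\Theta^2}{t^2}\to\frac{s_P^2}{(n-1)(n+2)}\sum_{i\ne j}\Bigl(\frac{\sigma_i-\sigma_j}{\sigma_i+\sigma_j}\Bigr)^2 .
$$

For a large matrix with a widely spread spectrum, a small scaling unrelated to the singular vectors spends almost its whole budget on bias.

## 5 Conclusion

The attainable pairs of spectral correction and bias fill a quarter disc, cut off at $\Theta=\pi$, whose radius is the imbalance. Short-side normalization becomes unbiased as it flattens the spectrum, while two-sided normalization need not. The singular values of the bias have exponential tails on the scale of the logarithm of the scaling ratio.

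# Appendix

## A Related Work

**Normalization in Muon.** The three modes and the decomposition (1) are due to Chang et al. [1]. Boissin et al. [5] also note that diagonal preconditioning changes the limit of Newton–Schulz, and they show that a one-sided scaling preserves descent. Zhang and Lin [6] prove worst-case iteration lower bounds for row-normalized variants. Those descent and complexity results concern alignment with the gradient. We compare the two polar factors.

**Perturbation of polar factors.** Multiplicative bounds that do not depend on $\sigma(M)$ go back to R.-C. Li [7]. The version in [8, Corollary 3.2] reads

$$
\|E\|_F^2\le\bigl(\|I-P^{-1}\|_F+\|I-Q^{-1}\|_F\bigr)^2+\bigl(\|I-P\|_F+\|I-Q\|_F\bigr)^2 .
$$

For positive definite $P,Q$, the right side is at least $2(\|\sinh\log P\|_F+\|\sinh\log Q\|_F)^2$. Inequality (3) below removes both the factor $2$ and the hyperbolic sine. It also replaces the chord by the arc and adds the spectral term. The refinement in [8, Theorem 3.1] involves the two polar factors themselves. Sharp additive bounds are given in [9].

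The bound on $\Gamma$ alone is classical for invertible matrices [10], as is the derivative of the polar factor [11]. Ballantine's work [15] implies that products of two positive definite matrices can have large polar rotations. Theorem 3.2 finds the least imbalance required, with scalings that come from the matrix's own row and column norms.

**Conjugate functions and triangular truncation.** Lemma D.3 is a finite Fourier form of Szegő's factorization and asymptotics on the circle [16]. The extremal role of the secant law for conjugates of bounded scalar functions is classical [17]. The growth $(2/\pi)\log n$ of the triangular sign multiplier, and the cotangent computation behind it, are known from Mathias [14]. Our proof of Theorem 3.4 rests on Heinävaara's trace formula [12]. Long [13] uses Heinävaara's measure to obtain sharp Schatten-$p$ bounds for the triangular multiplier. Lemma F.2 is instead a moment comparison for inputs bounded in spectral norm.

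## B Lemmas for Theorem 3.1

**Lemma B.1.** Let $A,B$ be symmetric and $M_t=e^{tA}Me^{tB}$. There is a compact SVD $M_t=U\Sigma V^\top$ that is analytic in $t$, with the $\sigma_i$ not necessarily ordered. Put

$$
\omega_{ij}=\frac{\sigma_j-\sigma_i}{\sigma_j+\sigma_i},\qquad \mathcal Y(A,U)=U(\omega\circ U^\top AU)+(I-UU^\top)AU .
$$

Then

$$
\frac{d}{dt}\log\sigma_i=(U^\top AU)_{ii}+(V^\top BV)_{ii},\qquad
\frac d{dt}\operatorname{Orth}(M_t)=\mathcal Y(A,U)V^\top+U\mathcal Y(B,V)^\top. \tag{2}
$$

*Proof.* Rellich's theorem diagonalizes $M_t^\top M_t$ analytically. Since the rank is constant, $k$ eigenvalue branches are positive everywhere and the others vanish identically. This gives $V$ and $\Sigma$, and we set $U=M_tV\Sigma^{-1}$.

Write $A'=U^\top AU$ and $B'=V^\top BV$. From $\dot M_t=AM_t+M_tB$ we obtain

$$
U^\top\dot U\,\Sigma+\dot\Sigma+\Sigma\,\dot V^\top V=A'\Sigma+\Sigma B'.
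$$

The matrices $U^\top\dot U$ and $\dot V^\top V$ are skew, so the diagonal gives the first formula. Subtracting entry $(j,i)$ from entry $(i,j)$ gives

$$U^\top\dot U+\dot V^\top V=\omega\circ(A'-B').$$

Projecting $\dot M_tV$ off the range of $U$ gives $(I-UU^\top)\dot U=(I-UU^\top)AU$. Similarly, $(I-VV^\top)\dot V=(I-VV^\top)BV$. Insert these three identities into $\dot UV^\top+U\dot V^\top$. ∎

## C Proofs of Theorem 3.1

Take $A=\log P$ and $B=\log Q$, so that $M_0=M$ and $M_1=N$. Let $\|A\|_{(k)}^2$ be the sum of the $k$ largest eigenvalues of $A^2$. Since $\omega_{ii}=0$ and $|\omega_{ij}|\le1$,

$$
\sum_i(U^\top AU)_{ii}^2+\|\mathcal Y(A,U)\|_F^2\le\|U^\top AU\|_F^2+\|(I-UU^\top)AU\|_F^2=\|AU\|_F^2\le\|A\|_{(k)}^2 .
$$

The same holds for $B$ and $V$. By (2) and the triangle inequality, the curve $t\mapsto\bigl((\log\sigma_i)_i,\operatorname{Orth}(M_t)\bigr)$ has Euclidean speed at most $\|A\|_{(k)}+\|B\|_{(k)}$.

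Its first component has length at least $\|\log\sigma(N)-\log\sigma(M)\|_2$, because sorting does not increase Euclidean distance. Its second component lies on a sphere of radius $\sqrt k$, so it has length at least $\sqrt k\,\Theta$. Minkowski's integral inequality now gives

$$
\|\log\sigma(N)-\log\sigma(M)\|_2^2+k\Theta^2\le\bigl(\|\log P\|_{(k)}+\|\log Q\|_{(k)}\bigr)^2. \tag{3}
$$

Rescale $P$ and $Q$ so that $c=0$ is the minimizer in the definitions of $s_P$ and $s_Q$. The right side becomes $ks^2$, and the first term is at least $k\Gamma^2$. ∎

## D Lemmas for Theorems 3.2 and 3.3

We construct complex matrices and identify $X+iY$ with the real matrix $\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}$. This identification respects products, adjoints and polar factors. It duplicates every singular value, row norm and column norm. It therefore preserves the three modes and the quantities $s_P,s_Q,\delta,\Gamma,\Theta$, provided that we use the real part of the complex inner product. In particular, (3) holds for complex matrices.

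**Lemma D.1.** Let $M,Z$ be invertible, with $\|Z^{-1}\|_2\le c$ and $c\ge1$. Then

$$
\|\log\sigma(ZM)-\log\sigma(M)\|_2\le c\|Z-I\|_F,\qquad \|\operatorname{Orth}(ZM)-\operatorname{Orth}(M)\|_F\le(c+2)\|Z-I\|_F .
$$

The same bounds hold for $MZ^*$.

*Proof.* Let $Z=OH$ be the polar decomposition. Since $O$ is a nearest unitary to $Z$, we have $\|H-I\|_F=\|Z-O\|_F\le\|Z-I\|_F$. Hence $\|O-I\|_F\le2\|Z-I\|_F$ and $\|\log H\|_F\le c\|Z-I\|_F$. Apply (3) to $HM$, and use $\operatorname{Orth}(ZM)=O\operatorname{Orth}(HM)$. Taking adjoints gives the last claim. ∎

Let $G_\tau=\operatorname{diag}(1,\tau,\tau^2,\dots)$ for $0<\tau<1$.

**Lemma D.2.** Let $T,T'$ be upper triangular with positive diagonals. As $\tau\to0$,

$$
\operatorname{Orth}(TG_\tau T'^*)\to I,\qquad \tau^{1-j}\sigma_j(TG_\tau T'^*)\to T_{jj}T'_{jj}.
$$

*Proof.* Fix $j$ and let $e=e_1\wedge\dots\wedge e_j$. The $j$-th exterior power satisfies

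$$
\tau^{-j(j-1)/2}\,\Lambda^j(TG_\tau T'^*)\to\Bigl(\prod_{i\le j}T_{ii}T'_{ii}\Bigr)ee^*.
$$

The spectral norm of the $j$-th exterior power of a matrix is $\sigma_1\cdots\sigma_j$. Taking successive ratios proves the second claim. In particular, $\sigma_{j+1}/\sigma_j\to0$.

Let $U,V$ be joint subsequential limits of the singular vector matrices. The display then gives $((\Lambda^jU)e)((\Lambda^jV)e)^*=ee^*$ for every $j$. So $U$ and $V$ preserve the span of $e_1,\dots,e_j$ for every $j$, and being unitary they are diagonal. Moreover, $\prod_{i\le j}U_{ii}\overline{V_{ii}}=1$ for every $j$. Hence $UV^*=I$. ∎

Let $f$ be a real trigonometric polynomial of mean zero, viewed as a function of $z=e^{i\vartheta}$. Let $g$ be its conjugate function, so that $h=f-ig$ is a polynomial in $z^{-1}$ without constant term. The map $f\mapsto g$ is an $L^2$-isometric bijection of the mean-zero real trigonometric polynomials. Integrals over the circle are normalized.

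Put $z_a=e^{2\pi ia/p}$, and let $F=(z_a^b/\sqrt p)_{a,b=0}^{p-1}$ be the Fourier matrix. In matrix products, a function on the circle stands for the diagonal matrix of its values at the $z_a$. Constants in $O(1)$ are independent of $p$ and $\tau$.

**Lemma D.3.** For each fixed real $\alpha$, there is a unit upper triangular $T_\alpha$ with

$$
\|T_\alpha^{\pm1}\|_2=O(1),\qquad\|e^{\alpha f}F-e^{i\alpha g}FT_\alpha\|_F=O(1). \tag{4}
$$

The matrix $X=e^{\alpha f}FG_\tau$ satisfies

$$
\limsup_{\tau\to0}\|\operatorname{Orth}(X)-e^{i\alpha g}F\|_F=O(1). \tag{5}
$$

Modes R, C and RC send $X$ to positive multiples of $FG_\tau$, $e^{\alpha f}F$ and $F$, respectively. Each of these has polar factor $F$.

*Proof.* Write $e^{\alpha h}=\sum_{l\ge0}c_lz^{-l}$. Then $c_0=1$, and $\sum(l+1)|c_l|<\infty$ because the function is entire in $z^{-1}$.

We have $z^{-1}F=F\Pi$, where $\Pi e_b=e_{b-1\bmod p}$. Let $S$ be the strictly upper triangular part of $\Pi$. Both matrices are contractions and $\|\Pi-S\|_F=1$, so $\|\Pi^l-S^l\|_F\le l$. Set $T_\alpha=\sum c_lS^l$, whose inverse is $T_{-\alpha}$. Then (4) follows from

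$$e^{\alpha f}F=e^{i\alpha g}e^{\alpha h}F=e^{i\alpha g}F\sum_lc_l\Pi^l .$$

By (4), $e^{\alpha f}F=Ze^{i\alpha g}FT_\alpha$ with $\|Z-I\|_F=O(1)$ and $\|Z^{-1}\|_2=O(1)$. Lemmas D.1 and D.2 give (5).

Finally, all entries of $F$ have the same modulus. The row norms of $X$ are thus proportional to $e^{\alpha f(z_a)}$, and its column norms are proportional to $\tau^b$. ∎

**Lemma D.4.** If $0\le\theta\le\beta$, there is a sequence of mean-zero real trigonometric polynomials $g$ with $\int g^2\to\beta^2$ and $\int\cos g\to\cos\theta$.

*Proof.* Take a step function equal to $\pm\theta$ on sets of measure $(1-\eta)/2$ each, and to $\pm b$ on sets of measure $\eta/2$ each, where $(1-\eta)\theta^2+\eta b^2=\beta^2$. Its mean is zero, and its mean cosine is within $2\eta$ of $\cos\theta$. Both integrals are continuous on $L^2$. Approximate by Fourier partial sums and let $\eta\to0$. ∎

## E Proofs of Theorems 3.2 and 3.3

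We first let $\tau\to0$, then let $p\to\infty$, and finally pass along a sequence from Lemma D.4. A diagonal choice produces a single sequence of matrices.

**Proof of Theorem 3.2.** Put $\bar s=s_1+s_2$. If $\bar s=0$, take $M=I$. Otherwise, use Lemma D.4 with $\beta^2=\bar s^2-\gamma^2$, and set

$$
\alpha_1=\frac{s_1}{\bar s},\qquad\alpha_2=-\frac{s_2}{\bar s},\qquad u_j=\frac{\gamma s_j}{\bar s},\qquad W_j=e^{\alpha_jf+u_j}\oplus e^{\alpha_jf-u_j}.
$$

Obtain a unitary $K$ from $F\oplus F$ by replacing the first columns of the two blocks with their normalized sum and difference. The first column of $K$ is then constant, and $\|K-F\oplus F\|_F=O(1)$. Define the $2p\times2p$ matrix

$$M=W_1KG_\tau K^*W_2 .$$

*(i) The scalings.* As $\tau\to0$, $M\to W_1\mathbf 1\mathbf 1^\top W_2/(2p)$. Hence $PW_1$ and $W_2Q$ tend to positive multiples of $I$. This also holds in mode R when $s_2=0$, since then $W_2=Q=I$, and likewise in mode C when $s_1=0$. For large $p$,

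$$\delta(W_j)^2=(s_j/\bar s)^2\Bigl(\int g^2+\gamma^2\Bigr).$$

Therefore $(s_P,s_Q)\to(s_1,s_2)$.

*(ii) The equilibrated matrix.* We have $N=(PW_1)KG_\tau K^*(W_2Q)$, and $KG_\tau K^*$ is positive definite. By Theorem 3.1, as $\tau\to0$,

$$\operatorname{Orth}(N)\to I,\qquad \operatorname{sd}\bigl(\log\sigma(N)-\log\sigma(G_\tau)\bigr)\to0 .$$

*(iii) The original matrix.* By (4),

$$
W_jK=Z_j\,\bigl(e^{i\alpha_jg}F\oplus e^{i\alpha_jg}F\bigr)\bigl(e^{u_j}T_{\alpha_j}\oplus e^{-u_j}T_{\alpha_j}\bigr),
$$

where $\|Z_j-I\|_F$ and $\|Z_j^{-1}\|_2$ are $O(1)$. The middle factor is unitary, and the last is upper triangular with positive diagonal. Remove $Z_1,Z_2$ by Lemma D.1, and then apply Lemma D.2. Since $\alpha_1-\alpha_2=1$ and $u_1+u_2=\gamma$, we get

$$
\limsup_{\tau\to0}\|\operatorname{Orth}(M)-e^{ig}\oplus e^{ig}\|_F=O(1),
$$
$$
\limsup_{\tau\to0}\|\log\sigma(M)-\log\sigma(G_\tau)-\gamma(\mathbf 1_p,-\mathbf 1_p)\|_2=O(1).
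$$

Divide by $\sqrt{2p}$ and combine with (ii). As $p\to\infty$, we obtain $\Gamma\to\gamma$ and $\cos\Theta\to\int\cos g$. The last integral tends to $\cos\theta$. ∎

In this construction the spectral correction is a compression: the upper half of the spectrum is lowered relative to the lower half.

**Proof of Theorem 3.3.** *(i)* By transposition, assume that $M$ has full row rank and $Q=I$. Write $N=HO$, where $H=(NN^\top)^{1/2}$ and $OO^\top=I$. Then $\operatorname{Orth}(M)=\operatorname{Orth}(P^{-1}H)\,O$. So $\Theta$ is the angle between $\operatorname{Orth}(P^{-1}H)$ and $I=\operatorname{Orth}(P^{-1})$. Apply Theorem 3.1 to the matrix $P^{-1}$, with $H$ as the right scaling. This gives $\Theta\le\delta(H)=\delta(N)$.

For sharpness, take $X$ from Lemma D.3 with $\alpha=1$, and use Lemma D.4 with $\beta=\theta$. By (5), $\cos\Theta\to\int\cos g\to\cos\theta$ in all three modes. In mode C, $\delta(N)^2=\int f^2$ for large $p$, and this tends to $\theta^2$. Transposing gives the examples for mode R.

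*(ii)* Here $N$ is a positive multiple of $O=\operatorname{Orth}(N)$, and $O^\top O=I$. Thus

$$k\cos\Theta=\operatorname{tr}\bigl[(O^\top P^{-1}O)(O^\top P^{-2}O)^{-1/2}\bigr]>0,$$

because both factors are positive definite. For $M=(1,\eta,\dots,\eta)^\top\in\mathbb R^m$, mode R gives $\cos\Theta\to m^{-1/2}$ as $\eta\downarrow0$.

*(iii)* RC sends the matrices $X$ used in (i) to multiples of $F$. ∎

## F Lemmas for Theorem 3.4

We use the following result of Heinävaara. It is [12, Theorem 1.4] for monomials, with the measure written out by [12, Theorems 1.7 and 3.1].

*Let $A\succ0$ and $B$ be Hermitian of order $d$. Suppose that $A^{-1}B$ has distinct eigenvalues, with unit eigenvectors $v_1,\dots,v_d$. For every integer $l\ge1$ and every real $y$,*

$$
\operatorname{tr}(A+yB)^l=\sum_j\bigl(v_j^*(A+yB)v_j\bigr)^l+l(l+1)\iint(a+yb)^l\,w(a,b)\,da\,db, \tag{6}
$$

*where, almost everywhere,*

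$$
w(a,b)=\frac1{2\pi}\sum_j\Bigl|\operatorname{Im}\lambda_j\Bigl(\bigl(I-\tfrac{aA+bB}{a^2+b^2}\bigr)(bA-aB)^{-1}\Bigr)\Bigr| .
$$

The next lemma is a limiting form of this formula.

**Lemma F.1.** Let $X,Y$ be Hermitian, and let $\mathcal R=\{(a,b):|a|\le\|X\|_2,\ |b|\le\|Y\|_2\}$. There are finite nonnegative measures $\nu,\rho$ on $\mathcal R$ such that, for all polynomials $\psi$ and all $y\in\mathbb C$,

$$
\operatorname{tr}\psi(X+yY)=\int\psi(a+yb)\,d\nu+\int\psi''(a+yb)\,d\rho . \tag{7}
$$

*Proof.* Both sides are polynomials in $y$, so it suffices to treat real $y$. Assume first that $Y$ has simple spectrum. For large $r$, formula (6) applies to $A=X+rI$ and $B=Y$, because $rA^{-1}B\to Y$.

The Hermitian matrices $I-(aA+bB)/(a^2+b^2)$ and $bA-aB$ have the same real span as $A-aI$ and $B-bI$. If $(a-r,b)\notin\mathcal R$, one of the latter two is definite. The pencil then has only real eigenvalues, so $w(a,b)=0$. It follows that the measures

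$$\nu_r=\sum_j\delta_{(v_j^*Xv_j,\;v_j^*Yv_j)},\qquad d\rho_r=r^2w(a+r,b)\,da\,db$$

are supported in $\mathcal R$.

Observe that $l(l+1)u^l=u^2(u^l)''+2u(u^l)'$. Expand $\psi(u-r)$ in powers of $u$ and apply (6). With $x=a+yb$, this gives

$$
\operatorname{tr}\psi(X+yY)=\int\psi(x)\,d\nu_r+\int\Bigl[\bigl(1+\tfrac xr\bigr)^2\psi''(x)+\tfrac2r\bigl(1+\tfrac xr\bigr)\psi'(x)\Bigr]d\rho_r .
$$

The measure $\nu_r$ has mass $d$. Taking $\psi(x)=x^2$ and $y=0$ shows that $\limsup_r\rho_r(\mathcal R)\le\frac12\operatorname{tr}X^2$. Weak subsequential limits as $r\to\infty$ therefore exist and satisfy (7). The mass bounds do not depend on $Y$, so a second weak limit removes the assumption of simple spectrum. ∎

**Lemma F.2.** Let $X,Y$ be Hermitian of order $d$, with $\|Y\|_2\le1$. If all eigenvalues of $X+iY$ lie on the imaginary axis, then $\operatorname{tr}\varphi(X)\le d\,\mathbb E\varphi(\xi)$ for every admissible $\varphi$.

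*Proof.* By scaling both matrices and passing to the limit, we may assume that $\|Y\|_2<1$. On the strip $|\operatorname{Im}z|<1$, define the analytic function

$$\psi(z)=\int_{\mathbb R}\varphi(x)\,\tfrac12\operatorname{sech}\tfrac{\pi(x-z)}2\,dx .$$

Then $\psi(0)=\mathbb E\varphi(\xi)$. Integration by parts shows that $\psi''$ is given by the same integral with $\varphi''$ in place of $\varphi$.

For $|b|<1$, the function

$$
x\mapsto\operatorname{Re}\tfrac12\operatorname{sech}\tfrac{\pi(x-ib)}2=\frac{\cosh(\pi x/2)\cos(\pi b/2)}{2\,|\cosh(\pi(x-ib)/2)|^2}
$$

is positive, and even in both $x$ and $b$. Its integral is $1$, by a contour shift. Jensen's inequality, applied to $\varphi$ and to $\varphi''$, gives

$$
\operatorname{Re}\psi(a+ib)\ge\varphi(a),\qquad\operatorname{Re}\psi''(a+ib)\ge\varphi''(a)\ge0. \tag{8}
$$

The function $b\mapsto\operatorname{Re}\psi(ib)$ is even, and its second derivative is $-\operatorname{Re}\psi''(ib)\le0$. Hence $\operatorname{Re}\psi(ib)\le\psi(0)$.

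The eigenvalues of $X+iY$ have the form $ib_j$, and testing against unit eigenvectors shows that $|b_j|\le\|Y\|_2<1$. Formula (7) with $y=i$ extends to $\psi$ by Runge's theorem. With $y=0$, it extends to $\varphi$ by polynomial approximation in $C^2$. Using (8), we conclude that

$$
\operatorname{tr}\varphi(X)=\int\varphi(a)\,d\nu+\int\varphi''(a)\,d\rho\le\operatorname{Re}\operatorname{tr}\psi(X+iY)=\sum_j\operatorname{Re}\psi(ib_j)\le d\,\psi(0).\qquad∎
$$

## G Proofs of Theorem 3.4 and Corollary 3.5

*(i) The moment bound.* Let $\Psi(Y)=\sum_j\varphi(\sigma_j(Y))$. This function is convex, since it equals $\frac12\operatorname{tr}\varphi\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. It is also nondecreasing in each singular value. We claim that, in the notation of Lemma B.1,

$$
\Psi(\mathcal Y(A,U))\le m\,\mathbb E\varphi(\xi)\qquad\text{whenever }\|A\|_2\le1. \tag{9}
$$

Complete $U$ to an orthogonal matrix $\widetilde U$, and put $\widetilde A=\widetilde U^\top A\widetilde U$. Extend $\omega$ to order $m$ by setting $\sigma_j=\eta>0$ for $j>k$. The matrix $\Omega_\eta=\omega\circ\widetilde A$ is skew, and

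$$(\widetilde A+\Omega_\eta)_{ij}=\frac{2\sigma_j}{\sigma_i+\sigma_j}\widetilde A_{ij}.$$

Conjugation by $\operatorname{diag}(\sqrt{\sigma_i})$ makes this matrix symmetric, so its spectrum is real. Lemma F.2, with $X=i\Omega_\eta$ and $Y=\widetilde A$, gives $\Psi(\Omega_\eta)\le m\,\mathbb E\varphi(\xi)$. As $\eta\to0$, the first $k$ columns of $\Omega_\eta$ converge to $\widetilde U^\top\mathcal Y(A,U)$. Deleting columns does not increase singular values, so (9) follows.

Now rescale $P,Q$ so that $A=\log P$ and $B=\log Q$ satisfy $\|A\|_2+\|B\|_2=L$. Integrate (2) over $[0,1]$. This expresses $E/L$ as a weighted average of matrices of the forms

$$\mathcal Y(A/\|A\|_2,U)\,V^\top\qquad\text{and}\qquad U\,\mathcal Y(B/\|B\|_2,V)^\top,$$

where a term is omitted if its generator is zero. Convexity, (9) and its analogue for $B$ give $\Psi(E/L)\le q\,\mathbb E\varphi(\xi)$.

*(ii) The tail bound.* Let $J(t)=\#\{j:\sigma_j(E)\ge tL\}$. For $t\ge6/\pi$, use $\varphi(x)=(|x|-u)_+^3$ with $u=t-6/\pi$. The density of $\xi$ is at most $e^{-\pi|x|/2}$, so $\mathbb E\varphi(\xi)\le12(2/\pi)^4e^{-\pi u/2}$. Dividing by $\varphi(t)=(6/\pi)^3$ gives

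$$J(t)\le\frac{8e^3}{9\pi}\,q\,e^{-\pi t/2}\le6q\,e^{-\pi t/2}.$$

For $1\le t\le6/\pi$, the choice $\varphi(x)=x^2$ gives $J(t)\le q/t^2$. This suffices, because $t^2e^{-\pi t/2}$ is log-concave and exceeds $1/6$ at both endpoints. For $t\le1$, use $J(t)\le q$ and $6e^{-\pi/2}>1$. If $E\ne0$, taking $t=\|E\|_2/L$ yields the spectral-norm bound.

*(iii) Sharpness of the moments and tails.* Let $f$ run through the Fejér means of $\operatorname{sign}(\cos\vartheta)$, so that $|f|\le1$. Their conjugates $g$ converge in $L^2$ to

$$g_*(\vartheta)=\tfrac2\pi\log\bigl|\tan(\tfrac\pi4+\tfrac\vartheta2)\bigr|,$$

which has the law of $\xi$.

Apply mode R to the matrix $X$ of Lemma D.3, with $\alpha>0$. Then $L\le\alpha$. Let $\tau\to0$ and then $p\to\infty$. By (5) and Mirsky's singular value inequality, the empirical law of the singular values of $E$ converges to the law of $|1-e^{i\alpha g}|$.

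Next let $\alpha\to0$, and finally let $g\to g_*$. Along a diagonal sequence, the empirical law of $\sigma_j(E)/\alpha$ converges weakly to that of $|\xi|$. Since $\varphi$ is nonnegative, continuous and nondecreasing on $[0,\infty)$,

$$
\liminf\frac{\Psi(E/L)}q\ge\mathbb E\varphi(\xi),\qquad 
\liminf\frac{J(t)}q\ge\mathbb P(|\xi|>t)=\frac4\pi\arctan e^{-\pi t/2}\ge e^{-\pi t/2}.
$$

*(iv) Sharpness of $2/\pi$.* Let $p\ge3$. Let $D$ be diagonal, with $D_{00}=0$ and $D_{aa}=\operatorname{sign}\cot(\pi a/p)$ for $a\ge1$. Mode R sends $e^{\alpha D}FG_\tau$ to a multiple of $FG_\tau$, with $L=\alpha$. By (2),

$$\lim_{\alpha\downarrow0}\|E\|_2/L=\|\omega\circ F^*DF\|_2,$$

and $\omega_{bc}\to\operatorname{sign}(b-c)$ as $\tau\to0$. The quadratic form of the limiting matrix at $\mathbf 1/\sqrt p$ has modulus

$$
\frac2{p^2}\Bigl|\sum_{a=1}^{p-1}D_{aa}\sum_{l=1}^{p-1}(p-l)\sin\frac{2\pi al}p\Bigr|=\frac1p\sum_{a=1}^{p-1}\Bigl|\cot\frac{\pi a}p\Bigr|=\frac2\pi\log p+O(1).
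$$

The corresponding real matrices have order $q=2p$, so the factor $2/\pi$ cannot be lowered. ∎

## H Limitations

The results concern the bias term of (1), which is defined through exact polar factors. They do not compare two five-step Newton–Schulz outputs on inputs where those outputs are far from orthogonal. Sharpness in Theorems 3.2 and 3.4 is asymptotic and uses square, very ill-conditioned matrices. We do not determine the attainable region at a fixed size, aspect ratio or condition number. We also leave open the best prefactor in the tail bound and the moments of order $2<r<3$. Finally, a large bias means that the update differs from Muon's. It does not by itself imply worse training.
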